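\documentclass{article}
\usepackage[margin=1.18in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Sph}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\Cop}{\mathcal C}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Bc}{B_n^{(\ell,m)}(\beta)}

\title{Harmonic Coupling under an Axial Deformation of the Sphere:\\
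Uniform Bounds and Exact Decay Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how spherical harmonics are coupled when the sphere is scaled by a
factor \(\beta\ne1\) along an axis and projected back radially. J\"ager and
Stallbauer proved a geometric upper bound for the coupling coefficients of a
fixed input mode. We let the input degree, the output degree and the order vary
simultaneously, and bound the coefficients in terms of an explicit exponent
\(I\). This exponent is exact. For nonconstant input modes and degrees of equal
parity, we prove an asymptotic formula with relative error \(O(1/I)\) as
\(I\to\infty\), with constants depending only on \(\beta\). It identifies the
band of degrees outside which the coupling is exponentially small, and gives the
leading term for each fixed nonconstant mode. We also obtain off-diagonal bounds
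for entire Jones blocks of deformed isotropic kernels. For nonconstant kernels
whose coefficients decay at least geometrically, we determine the exact
geometric rate of the truncation error.
\end{abstract}

\section{Introduction}

Axially symmetric kernels are covariance models for data on the sphere with one
distinguished direction. In the spherical-harmonic basis they are described by
one matrix for each order, as observed by Jones \cite{Jones}. The size of the
entries determines how many harmonics are needed to simulate the corresponding
random field; see \cite{LS} for isotropic and \cite{AC} for axially symmetric
fields.

One source of such kernels is the deformation method of Sampson and Guttorp
\cite{SG}. Spectral representations of deformed spherical fields are discussed
in \cite{DKO}. J\"ager and Stallbauer \cite{JS} consider the map
\(T_\beta(s)=A_\beta s/\|A_\beta s\|\) with \(A_\beta=\diag(1,1,\beta)\). They
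express the deformed kernel through the connection coefficients
\(\Bc=\langle Y_{\ell m}\circ T_\beta,Y_{nm}\rangle\). Using an estimate of Wang
\cite{Wang}, they prove for \(\beta\neq1\) that
\begin{equation}\label{eq:JS}
 |\Bc|\le C_{\ell,m,\beta,\rho}\,\rho^{-n}
 \quad\text{for }1<\rho<r_\beta^{-1},
 \qquad r_\beta=\sqrt{\frac{|1-\beta|}{1+\beta}};
\end{equation}
see \cite[Theorem~4.6]{JS}. The dependence on \((\ell,m)\) is not controlled,
and there is no lower bound. They point out that \eqref{eq:JS} does not bound a
whole Jones block, and they propose truncation errors as a topic for further
work. We know of no later improvement of \eqref{eq:JS}.

More is known in one dimension. Wormell \cite{Wormell} proves exponential bounds
outside a cone for the Fourier and Chebyshev matrices of transfer and
composition operators of analytic maps. On the circle, the analogue of
\(T_\beta\) acts on \(e^{2i\theta}\) as a Blaschke factor. Precise asymptotics
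for the Fourier coefficients of its powers are due to Szehr and Zarouf \cite{SZ}
and to Borichev, Fouchet and Zarouf \cite{BFZ}. That problem has two indices and
an integral representation with an elementary phase. On the sphere, the order
\(m\) is a third large parameter, and it changes both the region and the rate of
decay.

Here we replace \eqref{eq:JS} by a two-sided estimate that is uniform in all
three indices. Let \(\beta\ne1\), \(\ell\ge1\), and let \(n\ne\ell\) have the
parity of \(\ell\). We define an explicit exponent \(I\ge0\) and prove an upper
bound with the factor \(e^{-I}\) for all such indices. Once \(I\) exceeds a
constant depending only on \(\beta\), we prove an asymptotic formula with
relative error \(O(1/I)\), which implies
\begin{equation}\label{eq:two-sided}
 |\Bc|\asymp_\beta
 \Bigl(\frac{\ell+1}{n+1}\Bigr)^{3/4}
 \frac{e^{-I}}{(\max\{\ell,n\}-|m|)^{1/3}\,I^{1/6}}.
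\end{equation}
Up to a logarithmic error, \(I\) equals an elementary function that vanishes
precisely on the band
\begin{equation}\label{eq:band}
 L^{-2}(\ell^2-m^2)\le n^2-m^2\le L^2(\ell^2-m^2),
 \qquad L=\max\{\beta,\beta^{-1}\}.
\end{equation}
Inside the band, we prove a lower bound for sums of squared coefficients, but no
pointwise formula.

The proofs draw on several existing ideas. We view the coefficients as entries
of the exponential of a tridiagonal matrix, as Dai and Chluba \cite{DC} did for
Lorentz boosts of the sphere. The upper bound uses exponential weights in the
manner of Combes and Thomas \cite{CT} and Davies \cite{Davies}; see \cite{JNS}
for unbounded Jacobi matrices. The asymptotic formula uses a discrete
Liouville--Green approximation, cf.\ \cite{GS}, and the contraction property of
continued fractions in a half-plane, cf.\ \cite{FHS}. Most of the work goes into
making the errors uniform in the order and in the distance to the band.

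Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:generator}
computes the generator of the deformation and proves a weighted estimate.
Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main},
followed by results on fixed modes, Jones blocks, truncation errors and
non-axial deformations. The two longer calculations are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We collect the facts about spherical harmonics and deformed kernels that are
used below.

\subsection{Spherical harmonics}

Let \(\theta\) be the polar angle on \(\Sph^2\), \(\varphi\) the longitude, and
\(x=\cos\theta\). We write \(Y_{\nu m}\) for the usual orthonormal spherical
harmonics, \(\|\cdot\|\) for the norm of \(L^2(\Sph^2)\), and \(\Pi_N\) for the
orthogonal projection onto degrees at most \(N\). Throughout, \(\mu=|m|\), and
\(\mathcal H_m\) is the closed span of \(\{Y_{\nu m}:\nu\ge\mu\}\). The
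recurrences for the associated Legendre functions \cite[\S14.10]{DLMF} give
\begin{equation}\label{eq:recurrences}
\begin{aligned}
 xY_{\nu m}&=c_\nu Y_{\nu-1,m}+c_{\nu+1}Y_{\nu+1,m},\\
 (1-x^2)\partial_xY_{\nu m}
 &=(\nu+1)c_\nu Y_{\nu-1,m}-\nu c_{\nu+1}Y_{\nu+1,m},
\end{aligned}
\qquad c_\nu=\sqrt{\frac{\nu^2-\mu^2}{4\nu^2-1}},
\end{equation}
where \(c_\mu=0\).

\subsection{The deformation and its Jones blocks}

For \(\beta>0\), put \(\Cop_\beta f=f\circ T_\beta\). The diffeomorphism
\(T_\beta\) preserves \(\varphi\), multiplies \(\cot\theta\) by \(\beta\), and
sends \(x\) to \(\beta x/\sqrt{1+(\beta^2-1)x^2}\). Hence \(\Cop_\beta\)
preserves each \(\mathcal H_m\). The coefficients \(\Bc\) are real, depend on
\(m\) only through \(\mu\), and vanish if \(\ell+n\) is odd
\cite[Theorems~4.3 and~4.5]{JS}. Since \(Y_{00}\) is constant,
\(B_n^{(0,0)}(\beta)=\delta_{n0}\).

Let
\[
 K_\iso(s,s')=\sum_{\ell\ge0}\kappa_\ell\sum_{|m|\le\ell}
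 Y_{\ell m}(s)\overline{Y_{\ell m}(s')},
 \qquad \kappa_\ell\ge0,\quad\sum_{\ell\ge0}(2\ell+1)\kappa_\ell<\infty .
\]
By \cite[Theorem~4.4]{JS}, the coefficient of
\(Y_{nm}(s)\overline{Y_{n'm}(s')}\) in the kernel
\(K_\beta(s,s')=K_\iso(T_\beta s,T_\beta s')\) is
\begin{equation}\label{eq:Jones}
 a_{nn'}^{(m)}(\beta)=\sum_{\ell\ge\mu}\kappa_\ell\,
 \Bc B_{n'}^{(\ell,m)}(\beta).
\end{equation}
These numbers form the \(m\)-th Jones block.

From now on \(\beta\ne1\), and
\[
 t=|\log\beta|,\qquad \sigma=\sgn\log\beta,\qquad L=e^t,
 \qquad r_\beta^2=\tanh(t/2).
\]
Unless stated otherwise, the positive constants \(c,C\) and those implied by
\(O(\cdot)\) and \(\asymp\) depend only on \(\beta\).

\section{The generator of the deformation}\label{sec:generator}

Since \(T_\beta\circ T_{\beta'}=T_{\beta\beta'}\), the maps \(T_{e^\tau}\) form
a flow. Its generator is the smooth vector field \(X=x(1-x^2)\partial_x\).
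Integration by parts gives, for smooth \(f\),
\begin{equation}\label{eq:real-part}
 |\Re\langle Xf,f\rangle|
 =\tfrac12|\langle(3x^2-1)f,f\rangle|\le\|f\|^2.
\end{equation}

\subsection{Tridiagonal form}

For \(\nu\ge\mu\), define
\begin{equation}\label{eq:w}
\begin{gathered}
 w_\nu=(2\nu+3)c_{\nu+1}c_{\nu+2}
 =\sqrt{\frac{((\nu+1)^2-\mu^2)((\nu+2)^2-\mu^2)}{(2\nu+1)(2\nu+5)}},\\
 \eta_\nu=\frac3{2\nu+3},\qquad
 d_\nu=(\nu+1)c_\nu^2-\nu c_{\nu+1}^2
 =\frac{\nu(\nu+1)-3\mu^2}{(2\nu-1)(2\nu+3)}.
\end{gathered}
\end{equation}
Combining the two identities in \eqref{eq:recurrences}, we obtain
\begin{equation}\label{eq:X}
 XY_{\nu m}=\frac{w_{\nu-2}}2(1+\eta_{\nu-2})Y_{\nu-2,m}
 +d_\nu Y_{\nu m}-\frac{w_\nu}2(1-\eta_\nu)Y_{\nu+2,m},
\end{equation}
where the first term is absent if \(\nu<\mu+2\). Thus \(X\) is tridiagonal on
each parity class of \(\mathcal H_m\). The following bounds are the reason why
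our results are uniform in \(m\).

\begin{lemma}\label{lem:w}
Put \(v=\nu-\mu+1\). With absolute constants,
\[
 |d_\nu|\le1,\quad w_\nu\eta_\nu\le1,\quad w_\nu\le\frac{\nu+2}2,
 \quad w_\nu\asymp v,\quad |w_{\nu+2}-w_\nu|\le C.
\]
Moreover, for real \(u\in[\nu,\nu+3]\) with \(u\ge\mu+1\),
\begin{equation}\label{eq:w-cont}
 \log w_\nu=\log\frac{u^2-\mu^2}{2u}+O(1/v).
\end{equation}
\end{lemma}

\begin{proof}
The first three bounds follow from \eqref{eq:real-part}, from \(c_\nu^2\le1/3\),
and from \((2\nu+1)(2\nu+5)\ge4(\nu+1)^2\), respectively. Next,
\[
 w_\nu^2=v(v+1)\cdot\frac{\nu+\mu+1}{2\nu+1}\cdot\frac{\nu+\mu+2}{2\nu+5}.
\]
Both fractions lie in \([2/5,1]\), so \(w_\nu\asymp v\). Each of the six linear
factors is at least \(v\), whence \(w_{\nu+2}/w_\nu=1+O(1/v)\). Each also
differs by at most \(5\) from the corresponding number \(u-\mu\), \(u+\mu\) or
\(2u\), and these numbers are at least \(v/2\). This gives \eqref{eq:w-cont}.
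\end{proof}

Let \(X_N\) be the restriction of \(\Pi_NX\) to \(\Pi_N\mathcal H_m\). The next
lemma allows us to work with finite matrices.

\begin{lemma}\label{lem:sections}
If \(f\in\mathcal H_m\) is a finite sum of harmonics, then
\(e^{\sigma tX_N}f\to\Cop_\beta f\) in \(L^2(\Sph^2)\) as \(N\to\infty\).
\end{lemma}

\begin{proof}
The function \(u(\tau)=\Cop_{e^\tau}f\) satisfies
\(\partial_\tau\Pi_Nu=X_N\Pi_Nu+\Pi_NX(u-\Pi_Nu)\). The norm of the last term is
at most \(CN^{-1}\|u(\tau)\|_{H^2}\), which tends to zero uniformly for
\(|\tau|\le t\). By \eqref{eq:real-part}, \(\|e^{\tau X_N}\|\le e^{|\tau|}\).
The claim follows from Duhamel's formula.
\end{proof}

\subsection{A weighted estimate}

\begin{definition}[Admissible weights]
Let \(E\ge0\) and \(\alpha_\nu=\arsinh(E/w_\nu)\). A positive sequence
\((W_\nu)_{\nu\ge\mu}\) is \(E\)-admissible if \(W_{\nu+2}=W_\nu\) for all large
\(\nu\) and
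\[
 \min\{1,(1+\eta_\nu)e^{-\alpha_\nu}\}
 \le\frac{W_{\nu+2}}{W_\nu}\le\frac{e^{\alpha_\nu}}{1-\eta_\nu},
 \qquad\nu\ge\mu.
\]
For \(\nu=0\) there is no upper restriction. We identify \(W\) with the operator
\(Y_{\nu m}\mapsto W_\nu Y_{\nu m}\).
\end{definition}

\begin{proposition}\label{prop:weighted}
If \(W\) is \(E\)-admissible, then \(\|W\Cop_\beta W^{-1}\|\le L^{E+2}\) on
\(\mathcal H_m\).
\end{proposition}

\begin{proof}
By \eqref{eq:X}, the symmetric part of \(WX_NW^{-1}\) has diagonal entries
\(d_\nu\) and off-diagonal entries \(-\frac12\psi_\nu(W_{\nu+2}/W_\nu)\), where
\[
 \psi_\nu(y)=\frac{w_\nu}2\Bigl((1-\eta_\nu)y-\frac{1+\eta_\nu}y\Bigr).
\]
This function increases for \(y>0\), and \(\psi_\nu(1)=-w_\nu\eta_\nu\ge-1\).
Its values at \(e^{\alpha_\nu}/(1-\eta_\nu)\) and
\((1+\eta_\nu)e^{-\alpha_\nu}\) are
\(\pm(E+\frac12w_\nu\eta_\nu^2e^{-\alpha_\nu})\). For \(\nu=0\) it is negative
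everywhere. Hence \(|\psi_\nu(W_{\nu+2}/W_\nu)|\le E+1\), and the symmetric part
has norm at most \(E+2\). Gronwall's inequality gives
\(\|We^{\sigma tX_N}W^{-1}\|\le e^{t(E+2)}\). As \(W\) and \(W^{-1}\) are
bounded, Lemma~\ref{lem:sections} completes the proof.
\end{proof}

\section{Uniform decay of the connection coefficients}\label{sec:main}

We first define the exponent and state the main theorem. We then evaluate the
exponent and turn to the applications.

\subsection{The decay exponent}

For integers \(\mu\le p<q\) of equal parity, let \(J=\{p,p+2,\dots,q-2\}\) and
\begin{equation}\label{eq:I}
 \Phi(E)=\sum_{\nu\in J}\arsinh\frac E{w_\nu},\qquad
 I=I_t(p,q,\mu)=\max_{E\ge0}\bigl(\Phi(E)-tE\bigr).
\end{equation}
Since \(\Phi\) is strictly concave, \(I>0\) if and only if
\(t_*:=\sum_{\nu\in J}w_\nu^{-1}>t\). In that case, the maximizer is the unique
\(E>0\) with
\begin{equation}\label{eq:saddle}
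 \sum_{\nu\in J}\frac1{\omega_\nu}=t,\qquad\omega_\nu=\sqrt{E^2+w_\nu^2},
\end{equation}
and we set \(V=-\Phi''(E)=E\sum_{\nu\in J}\omega_\nu^{-3}\).

\begin{lemma}\label{lem:scales}
Let \(I>0\), let \(E\) solve \eqref{eq:saddle}, and put
\(k=\lfloor(q-\mu)/2\rfloor\). Then \(E\le Ck\), \(|J|\asymp k\), and
\(\omega_\nu\asymp k\) for \(p\le\nu\le q\). Moreover,
\[
 V\asymp\frac E{k^2},\qquad
 I\asymp\frac{E^3}{k^2}\asymp k\Bigl(1-\frac t{t_*}\Bigr)^{3/2}.
\]
\end{lemma}

\begin{proof}
Equation \eqref{eq:saddle} gives \(t\le k/E\). By Lemma~\ref{lem:w},
\(\omega_\nu\asymp E+\nu-\mu+1\), so it also gives
\[
 t\ge c\log\frac{E+q-\mu+1}{E+p-\mu+1}.
\]
Hence \(\omega_\nu\asymp k\) for \(p\le\nu\le q\). By \eqref{eq:saddle} again,
\(|J|\asymp k\), and thus \(V\asymp E/k^2\).

With \(y_\nu=E/\omega_\nu\), we have \(I=\sum_J(\artanh y_\nu-y_\nu)\).
Comparison of power series shows that
\[
 \tfrac13y^3\le\artanh y-y\le y^3\bigl(\tfrac13-\tfrac12\log(1-y^2)\bigr),
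 \qquad 0\le y<1.
\]
Here \(-\frac12\log(1-y_\nu^2)=\log(\omega_\nu/w_\nu)\), and the sum of these
terms is at most \(\sum_{r=1}^k\log(Ck/r)=O(k)\). Therefore
\(I\asymp E^3/k^2\). Finally,
\[
 t_*-t=\sum_{\nu\in J}\frac{E^2}{w_\nu\omega_\nu(w_\nu+\omega_\nu)}
 \asymp\frac{E^2}{k^2}\,t_* .\qedhere
\]
\end{proof}

\subsection{Upper bound and asymptotic formula}

For an input degree \(\ell\ge1\) and an output degree \(n\ne\ell\) of the same
parity, we take \(p=\min\{\ell,n\}\) and \(q=\max\{\ell,n\}\), and set
\[
 D=\begin{cases}
 \prod_{\nu\in J}(1-\eta_\nu),&n>\ell,\\
 \prod_{\nu\in J}(1+\eta_\nu),&n<\ell,
 \end{cases}
 \qquad
 \varsigma=\bigl(\sigma\sgn(\ell-n)\bigr)^{(q-p)/2}.
\]
Taking logarithms shows that \(D\asymp((\ell+1)/(n+1))^{3/4}\), with absolute
constants.

\begin{theorem}[Uniform decay with the exact exponent]\label{thm:main}
Let \(\beta>0\), \(\beta\ne1\). Let \(\ell,n\ge|m|\) be distinct and of equal
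parity, with \(\ell\ge1\). Then
\begin{equation}\label{eq:upper}
 |\Bc|\le L^2De^{-I}.
\end{equation}
Moreover, there are constants \(I_0,C>0\), depending only on \(\beta\), such
that \(I\ge I_0\) implies
\begin{equation}\label{eq:asymptotic}
 \Bc=\varsigma\,De^{-I}\,
 \frac{\exp\bigl(\sigma\sum_{\nu\in J}d_\nu/\omega_\nu\bigr)}
 {\sqrt{2\pi V\omega_p\omega_q}}\,(1+\mathcal R),
 \qquad|\mathcal R|\le\frac CI\le\frac12 .
\end{equation}
In particular, for \(I\ge I_0\) the coefficient has the sign \(\varsigma\) and
satisfies \eqref{eq:two-sided}.
\end{theorem}

\begin{proof}
Let \(E\ge0\). For \(\nu\in J\), choose \(W_{\nu+2}/W_\nu\) to be
\(e^{\alpha_\nu}/(1-\eta_\nu)\) if \(n>\ell\), and
\((1+\eta_\nu)e^{-\alpha_\nu}\) if \(n<\ell\). Let all other ratios be \(1\).
Then \(W\) is \(E\)-admissible and \(W_n/W_\ell=e^{\Phi(E)}/D\).
Proposition~\ref{prop:weighted} gives \(|\Bc|\le L^2De^{tE-\Phi(E)}\), and
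minimizing over \(E\) proves \eqref{eq:upper}.

Formula \eqref{eq:asymptotic} is proved in Appendix~\ref{app:main}. It implies
\eqref{eq:two-sided}, because \(|\sum_Jd_\nu/\omega_\nu|\le t\) and, by
Lemma~\ref{lem:scales}, \(V\omega_p\omega_q\asymp E\asymp(k^2I)^{1/3}\).
\end{proof}

\begin{remark}
Averaging \eqref{eq:w-cont} in the form
\(w_\nu^{-1}=2u/(u^2-\mu^2)+O(v^{-2})\) over \([\nu+1,\nu+3]\) gives
\[
 t_*=\frac12\log\frac{(q+1)^2-\mu^2}{(p+1)^2-\mu^2}
 +O\Bigl(\frac1{p-\mu+1}\Bigr).
\]
Together with Lemma~\ref{lem:scales}, this makes the condition \(I\ge I_0\) easy
to check. For \(m=0\), for example, it holds whenever
\(n\ge L\ell+C\ell^{1/3}\).
\end{remark}

\subsection{Closed form of the rate}

For real \(0\le\mu\le p\le q\), define
\begin{equation}\label{eq:Ic}
 \Ic_t(p,q,\mu)=\max_{E\ge0}
 \Bigl(\frac12\int_p^q\arsinh\frac{2Eu}{u^2-\mu^2}\dd u-tE\Bigr).
\end{equation}
This function is homogeneous of degree one in \((p,q,\mu)\) and nondecreasing in
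\(\mu\). The integrand is at most \(\log(1+4E/(u-\mu))\). Hence the expression
in parentheses is jointly continuous and its maximizer is locally bounded, so
\(\Ic_t\) is continuous.

\begin{proposition}\label{prop:closed}
For the integers in \eqref{eq:I},
\begin{equation}\label{eq:I-Ic}
 |I_t(p,q,\mu)-\Ic_t(p,q,\mu)|\le C\log(q-\mu+2)
\end{equation}
with an absolute constant. For real arguments, \(\Ic_t(p,q,\mu)>0\) if and only
if \(q^2-\mu^2>L^2(p^2-\mu^2)\). In that case, the maximizer in \eqref{eq:Ic} is
given by
\begin{equation}\label{eq:E-closed}
 4E^2\sinh^2t=p^2+q^2+2\mu^2\sinh^2t-2\cosh t\sqrt{p^2q^2+\mu^4\sinh^2t}.
\end{equation}
With \(S(u)=\sqrt{(u^2-\mu^2)^2+4E^2u^2}\), we then have
\(\Ic_t(p,q,\mu)=F(q)-F(p)\), where
\[
 F(u)=\frac u2\log\frac{2Eu+S(u)}{u^2-\mu^2}
 -\frac\mu2\log\frac{E(u^2+\mu^2)+\mu S(u)}{u^2-\mu^2}
\]
is extended to \(u=\mu\) by continuity.
\end{proposition}

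\begin{proof}
We have \(|\arsinh a-\arsinh b|\le|\log(a/b)|\) for \(a,b>0\). By
\eqref{eq:w-cont}, the term of \(\Phi(E)\) with index \(\nu\) therefore differs
from the contribution of \([\nu,\nu+2]\) to \eqref{eq:Ic} by
\(O(1/(\nu-\mu+1))\), uniformly in \(E\). On \((\mu,\mu+1)\), where
\eqref{eq:w-cont} does not apply, we use the integrable bound
\(C+|\log(u-\mu)|\) instead. Summation gives \eqref{eq:I-Ic}.

Put \(P=p^2-\mu^2\) and \(Q=q^2-\mu^2\), and assume \(p<q\). The function
maximized in \eqref{eq:Ic} is concave, with derivative
\(\frac12\log(Q/P)-t\in(-\infty,\infty]\) at \(E=0\). This proves the positivity
criterion.

A positive maximizer satisfies \(\int_p^qu\,S(u)^{-1}\dd u=t\). Let
\(h(u)=u^2-\mu^2+2E^2\). Then \(\frac12\log(S+h)\) is a primitive of \(u/S\),
and \(S^2-h^2=4E^2(\mu^2-E^2)\) is constant. Between \(p\) and \(q\), the
functions \(S\pm h\) are thus multiplied by \(e^{\pm2t}\), so that
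\begin{equation}\label{eq:h}
 h(q)-h(p)\cosh2t=S(p)\sinh2t.
\end{equation}
Squaring gives, for \(\zeta=4E^2\sinh^2t\),
\[
 \zeta^2-2\zeta\,(p^2+q^2+2\mu^2\sinh^2t)+(Q-L^2P)(Q-L^{-2}P)=0.
\]
The left side of \eqref{eq:h} equals \(Q-P\cosh2t-\zeta\) and is nonnegative.
Hence \(\zeta\le q^2\), so \(\zeta\) is the smaller root, which is
\eqref{eq:E-closed}. Finally, differentiation shows that
\[
 F'(u)=\frac12\arsinh\frac{2Eu}{u^2-\mu^2}-\frac{Eu}{S(u)},
\]
and integration over \([p,q]\) gives the last claim.
\end{proof}

\begin{corollary}[Exact exponential rate]\label{cor:rays}
Let \(N\to\infty\) along a sequence, and let \(\ell\ge1\), \(n\), \(m\) depend
on \(N\), with \(\ell,n\ge|m|\) and \(\ell+n\) even. If
\((p,q,\mu)/N\to(p_*,q_*,\mu_*)\) and
\(q_*^2-\mu_*^2>L^2(p_*^2-\mu_*^2)\), then
\[
 \frac1N\log|\Bc|\longrightarrow-\Ic_t(p_*,q_*,\mu_*)<0.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:I-Ic}, homogeneity and continuity,
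\(I/N\to\Ic_t(p_*,q_*,\mu_*)>0\). Now apply \eqref{eq:two-sided}.
\end{proof}

\subsection{Coupling inside the band}

The next result shows that no part of the band \eqref{eq:band} of width
comparable to \(\ell\) can be neglected.

\begin{proposition}\label{prop:inside}
Let \(\ell\to\infty\) and \(|m|/\ell\to\mu_*\). Let \(U\subset(0,\infty)\) be an
open interval containing a point \(u_0\) with
\(L^{-2}(1-\mu_*^2)\le u_0^2-\mu_*^2\le L^2(1-\mu_*^2)\). Then
\[
 \liminf\sum_{n:\,n/\ell\in U}|\Bc|^2>0.
\]
\end{proposition}

\begin{proof}
We may assume \(m\ge0\). Put \(h=(\ell(\ell+1))^{-1/2}\). We use the
semiclassical calculus and the following standard fact
\cite[Chs.~5, 14 and~15]{Zworski}. Every subsequence of the normalized
eigenfunctions \(Y_{\ell m}\) has a further subsequence along which
\(\langle PY_{\ell m},Y_{\ell m}\rangle\to\int a\dd\mathfrak m\) for all
semiclassical pseudodifferential operators \(P\) with principal symbol \(a\).
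Here \(\mathfrak m\) is a probability measure on the unit cotangent bundle that
is invariant under the geodesic flow. Since
\(\|(-ih\partial_\varphi-\mu_*)Y_{\ell m}\|\to0\), it is supported in
\(\{\xi_\varphi=\mu_*\}\).

Take \(\chi\in C_c^\infty(U)\) with \(0\le\chi\le1\) and \(\chi(u_0)=1\). We
have \(\Cop_\beta^*=\mathcal J\Cop_\beta^{-1}\) with a smooth positive Jacobian
\(\mathcal J\). By the functional calculus and the transformation rule for
principal symbols,
\[
 \sum_n\chi\bigl(h\sqrt{n(n+1)}\bigr)|\Bc|^2
 =\bigl\langle\Cop_\beta^*\chi(h\sqrt{-\Delta})\Cop_\beta
 Y_{\ell m},Y_{\ell m}\bigr\rangle
 \to\int\mathcal J\chi(|T_\beta^*\xi|)\dd\mathfrak m .
\]
For large \(\ell\), the left side is at most the sum in the statement.

The support of \(\mathfrak m\) contains a whole geodesic with
\(\xi_\varphi=\mu_*\). At the equator, \(T_\beta\) stretches meridians by
\(\beta\), so there \(|T_\beta^*\xi|^2-\mu_*^2=\beta^2(1-\mu_*^2)\). At a
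northernmost point of the geodesic, the same quantity equals
\(\beta^{-2}(1-\mu_*^2)\). For \(\mu_*>0\) this follows from \(\xi_\theta=0\)
and \(\sin\theta=\mu_*\), and for \(\mu_*=0\) from
\(DT_\beta=\beta^{-1}\mathrm{Id}\) at the pole. By continuity,
\(|T_\beta^*\xi|=u_0\) somewhere on the geodesic, so the integral is positive.
As the first subsequence was arbitrary, the claim follows.
\end{proof}

\subsection{The leading term for a fixed input mode}

We now return to the situation of \eqref{eq:JS}. Let
\[
 \gamma_{\ell\mu}=\frac{(2\ell)!}{2^\ell\,\ell!}
 \sqrt{\frac{2\ell+1}{2(\ell-\mu)!\,(\ell+\mu)!}}.
\]

\begin{corollary}[Fixed input mode]\label{cor:fixed}
Fix \(\ell\ge1\) and \(|m|\le\ell\). As \(n\to\infty\) with \(\ell+n\) even,
\[
 \Bc=\varsigma\,\frac{\gamma_{\ell\mu}}{\Gamma(\ell/2)}
 \sqrt{\frac{8\pi\beta}{1+\beta}}
 \Bigl(\frac\beta{2|1-\beta^2|}\Bigr)^{\ell/2}
 n^{\ell/2-1}r_\beta^n\,\bigl(1+O_{\ell,\beta}(n^{-1})\bigr).
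\]
In particular, \(\limsup_n|\Bc|^{1/n}=r_\beta\), and \eqref{eq:JS} holds at the
endpoint \(\rho=r_\beta^{-1}\) if and only if \(\ell\le2\).
\end{corollary}

\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\subsection{Jones blocks and truncation errors}

The entries \eqref{eq:Jones} vanish when \(n+n'\) is odd. The other off-diagonal
entries obey a bound of the form \eqref{eq:upper} with \(t\) doubled. No
smoothness of the kernel beyond continuity is needed.

\begin{theorem}[Off-diagonal decay]\label{thm:Jones}
For all \(m\) and all \(\mu\le p<q\) of equal parity,
\[
 |a_{qp}^{(m)}(\beta)|\le
 L^4\Bigl(\max_{\ell\ge\mu}\kappa_\ell\Bigr)
 \Bigl(\prod_{\nu\in J}(1+\eta_\nu)\Bigr)e^{-I_{2t}(p,q,\mu)}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:Jones}, the block is the matrix of
\(\Cop_\beta\kappa\Cop_\beta^*\), where \(\kappa=\diag(\kappa_\ell)\). Given
\(E\ge0\), let \(W_{\nu+2}/W_\nu=\max\{1,e^{\alpha_\nu}/(1+\eta_\nu)\}\) for
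\(\nu\in J\), and let all other ratios be \(1\). Both \(W\) and \(W^{-1}\) are
\(E\)-admissible. By Proposition~\ref{prop:weighted}, the operator
\[
 W\Cop_\beta\kappa\Cop_\beta^*W^{-1}
 =(W\Cop_\beta W^{-1})\,\kappa\,(W^{-1}\Cop_\beta W)^*
\]
has norm at most \(L^4e^{2tE}\max_{\ell\ge\mu}\kappa_\ell\). Its \((q,p)\) entry
is \(a_{qp}^{(m)}(\beta)W_q/W_p\), and
\(W_q/W_p\ge e^{\Phi(E)}/\prod_J(1+\eta_\nu)\). Minimize over \(E\).
\end{proof}

For a centered random field \(\mathcal Z\) with covariance \(K_\beta\), the
mean-square truncation error is
\[
 \mathrm{err}_N=\mathbb E\|\mathcal Z-\Pi_N\mathcal Z\|^2
 =\sum_{n>N}\sum_{|m|\le n}a_{nn}^{(m)}(\beta).
\]
When \(\kappa_\ell\) decays at a positive geometric rate, the dominant terms in
\eqref{eq:Jones} have \(\ell\) proportional to \(n\). The next result therefore
needs the uniformity of both parts of Theorem~\ref{thm:main}.

\begin{theorem}[Exact truncation rate]\label{thm:truncation}
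Suppose that \(K_\iso\) is not constant and that
\(\vartheta=\limsup_\ell\kappa_\ell^{1/\ell}<1\). Then
\[
 \limsup_{N\to\infty}\mathrm{err}_N^{1/N}
 =\vartheta_\beta:=\frac{\vartheta+r_\beta^2}{1+\vartheta r_\beta^2}.
\]
Also, \(\limsup_n a_{nn}^{(m)}(\beta)^{1/n}=\vartheta_\beta\) for every \(m\)
such that \(\kappa_\ell>0\) for some \(\ell\ge\max\{1,|m|\}\).
\end{theorem}

\begin{proof}
Write \(b(\xi)=\tanh(\xi/2)\). If \(\vartheta=b(\xi_0)\), then
\(\vartheta_\beta=b(\xi_0+t)\). For \(0<p\le q\) and \(\xi>0\), we claim that
\begin{equation}\label{eq:dual}
 2\Ic_t(p,q,0)\ge H(\xi):=p\log b(\xi)-q\log b(\xi+t),
\end{equation}
with equality if \(q/p=\sinh(\xi+t)/\sinh\xi\). Indeed,
\(H'(\xi)=p/\sinh\xi-q/\sinh(\xi+t)\), and \(\sinh(\xi+t)/\sinh\xi\) decreases
from \(\infty\) to \(L\). If \(q\le Lp\), then \(H\) increases to \(0\). If
\(q>Lp\), then \(H\) has its maximum at the unique \(\xi_*\) for which this
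quotient is \(q/p\). The maximizer in \eqref{eq:Ic} satisfies
\(\arsinh\frac q{2E}-\arsinh\frac p{2E}=t\), so \(p=2E\sinh\xi_*\) and
\(q=2E\sinh(\xi_*+t)\). Proposition~\ref{prop:closed} now gives
\[
 2\Ic_t(p,q,0)=q\arsinh(2E/q)-p\arsinh(2E/p)=H(\xi_*),
\]
which proves the claim.

Let \(\xi>\xi_0\). By \eqref{eq:upper}, \eqref{eq:I-Ic}, \eqref{eq:dual} and the
monotonicity of \(\Ic_t\) in \(\mu\),
\[
 |\Bc|^2\le C(n+2)^C\,b(\xi)^{-\ell}\,b(\xi+t)^n
\]
for \(1\le\ell<n\) and all \(m\). This also holds for \(\ell\ge n\), because
\(\|\Cop_\beta\|\le L\) by \eqref{eq:real-part}. Since
\(\sum_\ell\kappa_\ell b(\xi)^{-\ell}<\infty\), both upper limits are at most
\(b(\xi+t)\). Let \(\xi\downarrow\xi_0\).

For the lower bounds, it suffices to treat \(a_{nn}^{(m)}(\beta)\), since
\(\mathrm{err}_{n-1}\ge a_{nn}^{(0)}(\beta)\). We use
\(a_{nn}^{(m)}(\beta)\ge\kappa_\ell|\Bc|^2\). If \(\vartheta=0\),
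Corollary~\ref{cor:fixed} gives the rate \(r_\beta^2\). If \(\vartheta>0\), let
\(\ell\to\infty\) with \(\kappa_\ell^{1/\ell}\to\vartheta\), and choose
\(n=\ell\sinh(\xi_0+t)/\sinh\xi_0+O(1)\) with the parity of \(\ell\). By
Corollary~\ref{cor:rays} and the equality case of \eqref{eq:dual},
\(|\Bc|^2=\vartheta^{-\ell}\vartheta_\beta^ne^{o(n)}\). Thus
\(a_{nn}^{(m)}(\beta)\ge\vartheta_\beta^ne^{o(n)}\) along this sequence.
\end{proof}

\subsection{Extension to an arbitrary linear map}

Weights that do not depend on \(m\) commute with rotations. This gives an upper
bound without axial symmetry.

\begin{corollary}\label{cor:general}
Let \(A\in\mathrm{GL}(3,\R)\) have condition number
\(L_A=\|A\|_2\|A^{-1}\|_2>1\), and let \(T_A(s)=As/\|As\|\). If \(f=\Pi_Mf\) and
\(N>M\), then
\[
 \|f\circ T_A-\Pi_N(f\circ T_A)\|
 \le L_A^2\exp\bigl(-\Ic_{\log L_A}(M+3,N+3,0)\bigr)\|f\|.
\]
\end{corollary}

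\begin{proof}
Let \(W_0=W_1=1\), let \(\log(W_{\nu+2}/W_\nu)=\arsinh(2E/(\nu+2))\) for
\(M\le\nu\le N\), and let all other ratios be \(1\). Since
\(w_\nu\le(\nu+2)/2\), this weight is \(E\)-admissible for every \(m\). If
\(s_1\ge s_2\ge s_3\) are the singular values of \(A\), then \(T_A\) is a
composition of \(T_{s_1/s_2}\), \(T_{s_3/s_2}\) and orthogonal maps. As
\(Wf=f\), Proposition~\ref{prop:weighted} gives
\(\|W(f\circ T_A)\|\le L_A^{E+2}\|f\|\). For \(n>N\), comparison of sum and
integral gives \(\log W_n\ge\frac12\int_{M+3}^{N+3}\arsinh(2E/u)\dd u\). It
remains to optimize over \(E\).
\end{proof}

\section{Conclusion and outlook}

For fixed \(\beta\ne1\), Theorem~\ref{thm:main} determines the sign and the
asymptotic size of the connection coefficients of nonconstant modes wherever the
exponent \(I\) is large, whatever the relative sizes of the degrees and the
order. The rate \(r_\beta\) of \cite{JS} is attained in the limiting case of a
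fixed input mode. For a kernel with geometric rate \(0<\vartheta<1\), growing
input degrees dominate, and the truncation rate \(\vartheta_\beta\) is strictly
larger than both \(\vartheta\) and \(r_\beta^2\).

We have not obtained pointwise asymptotics for \(I<I_0\). The results on the
circle \cite{BFZ} suggest an Airy transition at the edges of the band and
oscillation inside. We also leave open how the constants in
\eqref{eq:asymptotic} depend on \(\beta\), and whether the exponent in
Corollary~\ref{cor:general} is attained when the three singular values are
distinct.

\appendix

\section{Proof of the uniform asymptotic formula}\label{app:main}

We prove \eqref{eq:asymptotic}. We write the coefficient as the inverse Laplace
transform of a resolvent entry, approximate that entry on the line
\(\Re z=E\), and evaluate the integral near its saddle point.

Throughout, \(E\) solves \eqref{eq:saddle}. Let \(\nu_0\in\{\mu,\mu+1\}\) have
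the parity of \(\ell\). We label the degree \(\nu=\nu_0+2r\) by \(r\ge0\), and
write \(w_r,d_r,\eta_r\) for the corresponding quantities. Thus
\(w_r\asymp r+1\) and \(|w_{r+1}-w_r|\le C\). The labels of \(p\) and \(q\) are
\(j\) and \(k\), where \(k\) is as in Lemma~\ref{lem:scales}. Put
\[
 \varepsilon=k^2/E^3\asymp1/I .
\]
By taking \(I_0\) large, we may assume that \(\varepsilon\) is smaller than any
given constant. Since \(E\le Ck\),
\begin{equation}\label{eq:small}
 \frac1k+\frac1E+\frac k{E^2}+\sqrt{\frac\varepsilon k}\le C\varepsilon,
 \qquad k\le E^{3/2}.
\end{equation}
In particular, we may assume \(E\ge2\) and \(k-j\ge4\).

\subsection*{The resolvent}

Let \(Z\) be the section of the matrix of \(\sigma X\) with labels
\(0\le r\le M\), where \(M>2k\). By Lemma~\ref{lem:sections}, it suffices to
prove \eqref{eq:asymptotic}, uniformly in \(M\), for the entry \(B_M\) of
\(e^{tZ}\) in the row of degree \(n\) and the column of degree \(\ell\). Let
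\(R(z)\) be the same entry of \((z-Z)^{-1}\). The spectrum of \(Z\) lies in
\(\Re z\le1\) by \eqref{eq:real-part}, and \(R\) vanishes to second order at
infinity. Laplace inversion gives
\begin{equation}\label{eq:inversion}
 B_M=\frac1{2\pi}\int_\R e^{tz}R(z)\dd y,\qquad z=E+iy.
\end{equation}

Set \(b_r=-Z_{r,r+1}Z_{r+1,r}=\frac14w_r^2(1-\eta_r^2)\). Then \(b_r\ge0\) and
\(0\le\frac14w_r^2-b_r\le\frac14\). Define \(f_0=z-\sigma d_0\),
\(g_M=z-\sigma d_M\), and
\begin{equation}\label{eq:fg}
 f_r=z-\sigma d_r+\frac{b_{r-1}}{f_{r-1}},\qquad
 g_r=z-\sigma d_r+\frac{b_r}{g_{r+1}}.
\end{equation}
By induction, all these numbers have real part at least \(E/2\). They are the
quotients of consecutive leading, respectively trailing, principal minors of
\(z-Z\). Cramer's rule and \eqref{eq:X} therefore give
\begin{equation}\label{eq:R}
 R(z)=\frac{\varsigma D}{\Omega}\prod_{r=j}^{k-1}\frac{w_r}{2f_r},
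 \qquad
 \Omega=f_k+\frac{b_k}{g_{k+1}}=f_k+g_k-z+\sigma d_k .
\end{equation}
Note that \(|\Omega|\ge E/2\).

\subsection*{Stability of continued fractions}

\begin{lemma}\label{lem:stability}
Let \(a>0\) and \(0<\rho<1\). Suppose that nonzero complex numbers \(u_r,v_r\)
satisfy \(\Re u_0\ge a\) and, for \(r\ge1\),
\[
 u_r=z_r+\frac{A_r}{u_{r-1}},\qquad v_r=z_r+\frac{A_r}{v_{r-1}}+e_r,
\]
where \(\Re z_r\ge a\) and \(0\le A_r\le\rho^2|v_{r-1}|^2\). Put
\(e_0=v_0-u_0\) and \(S_r=\sum_{h=0}^r\rho^{r-h}|e_h|\). Then
\[
 \Bigl|\frac{u_r}{v_r}-1\Bigr|
 \le\frac{S_r}{\sqrt{a|v_r|}}+\frac{S_r^2}{a|v_r|}.
\]
\end{lemma}

\begin{proof}
The identity \(\Re u_r=\Re z_r+A_r|u_{r-1}|^{-2}\Re u_{r-1}\) shows that
\(\Re u_r\ge a\) and \(\sqrt{A_r}/|u_{r-1}|\le(\Re u_r/\Re u_{r-1})^{1/2}\).
Subtracting the two recurrences, we find that
\(x_r=|u_r-v_r|/\sqrt{\Re u_r}\) satisfies
\(x_r\le\rho x_{r-1}+|e_r|/\sqrt a\). Hence \(x_r\le S_r/\sqrt a\). Finally,
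\(|u_r-v_r|^2\le x_r^2(|u_r-v_r|+|v_r|)\) implies
\(|u_r-v_r|\le x_r\sqrt{|v_r|}+x_r^2\).
\end{proof}

\subsection*{Approximation of the continued fractions}

From here on, \(\omega_r=\omega_r(z)=\sqrt{z^2+w_r^2}\) denotes the root with
positive real part, and \(\lambda_r=(z+\omega_r)/2\). Then
\[
 \lambda_r=z+\frac{w_r^2}{4\lambda_r},\qquad
 e^{-\Phi(z)}=\prod_{r=j}^{k-1}\frac{w_r}{2\lambda_r}.
\]
Since \(\Re\omega_r\cdot\operatorname{Im}\omega_r=Ey\), the numbers \(z\) and
\(\omega_r\) lie in the same closed quadrant, and
\begin{equation}\label{eq:monotone}
 \partial_y\log|\lambda_r|=\Re\frac i{\omega_r}
 =\frac{Ey}{|\omega_r|^2\Re\omega_r}.
\end{equation}
Thus \(|\lambda_r|\) increases with \(|y|\), and
\begin{equation}\label{eq:lambda-lower}
 2|\lambda_r|\ge\max\{E+w_r,|z|\}.
\end{equation}
By Lemma~\ref{lem:scales}, \(|\lambda_r|\ge ck\) for \(j\le r\le k\) and all
\(y\). For \(w>0\), we have \(|z^2+w^2|=|z+iw||z-iw|\ge Ew\), so
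\(|\partial_w\sqrt{z^2+w^2}|\le\sqrt{w/E}\). Consequently,
\begin{equation}\label{eq:step-global}
 |\lambda_r-\lambda_{r-1}|\le C\sqrt{k/E},
 \qquad1\le r\le2k,\quad y\in\R.
\end{equation}

A better bound holds near the real axis. Since \(\omega_r(E)\asymp E+r+1\) and
\(\omega_j(E)\asymp k\), we can fix \(c_0>0\), depending only on \(\beta\), such
that \(\omega_r(E)\ge2c_0k\) for all labels \(r\ge j-c_0k-1\). We call
\(|y|\le c_0k\) the central segment. There \(\Re(z^2+w^2)\ge3c_0^2k^2\) whenever
\(E^2+w^2\ge4c_0^2k^2\). Hence, on the central segment,
\begin{equation}\label{eq:step-central}
\begin{aligned}
 |\omega_r|\asymp|\lambda_r|&\asymp k&&\text{for }j\le r\le k,\\
 |\lambda_r-\lambda_{r-1}|&\le C&&\text{for }\max\{1,j-c_0k\}\le r\le k.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:fg}
Write \(f_r=\lambda_r(1+\delta_r)\) for \(j\le r\le k\). For all \(y\in\R\),
\[
 \delta_r=O(k/E^2),\qquad g_k=\lambda_{k-1}\bigl(1+O(k/E^2)\bigr).
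\]
On the central segment, \(\delta_r=O(\sqrt{\varepsilon/k})\).
\end{lemma}

\begin{proof}
By \eqref{eq:lambda-lower},
\(\sqrt{b_r}/|\lambda_r|\le w_r/(E+w_r)\le\rho:=1-cE/k\) for \(r\le2k\), with a
sufficiently small \(c\). Apply Lemma~\ref{lem:stability} with \(a=E/2\),
\(u_r=f_r\) and \(v_r=\lambda_r\). The errors are
\(e_0=w_0^2/(4\lambda_0)+\sigma d_0=O(1)\) and
\[
 e_r=\lambda_r-\lambda_{r-1}+\sigma d_r
 +\frac{\frac14w_{r-1}^2-b_{r-1}}{\lambda_{r-1}}
 =\lambda_r-\lambda_{r-1}+O(1).
\]
By \eqref{eq:step-global}, \(S_r\le C(k/E)^{3/2}\). For \(j\le r\le k\), it
follows that \(S_r/\sqrt{a|\lambda_r|}\le Ck/E^2\), which is small by
\eqref{eq:small}. This proves the first estimate.

On the central segment, the errors with label at least \(j-c_0k\) are \(O(1)\)
by \eqref{eq:step-central}. The earlier errors contribute at most
\(C(k/E)^{3/2}e^{-cE}=O(1)\) to \(S_r\) for \(r\ge j\), since \(k\le E^{3/2}\).
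Thus \(S_r\le Ck/E\) and \(S_r/\sqrt{a|\lambda_r|}\le C\sqrt{\varepsilon/k}\).

For \(g_k\), apply Lemma~\ref{lem:stability} to \(g_r\) and \(\lambda_{r-1}\),
with \(r\) running from \(2k\) down to \(k\). The errors are
\(\lambda_{r-1}-\lambda_r+O(1)\). Both initial values are \(z+O(k^2/E)\), and
their difference is multiplied by \(\rho^k\le e^{-cE}\). The final sum is again
\(O((k/E)^{3/2})\), and the estimate follows as before.
\end{proof}

\begin{lemma}\label{lem:R}
For all \(y\in\R\),
\begin{equation}\label{eq:R-global}
 |R(z)|\le D\,e^{-\Re\Phi(z)+C\varepsilon E}.
\end{equation}
On the central segment,
\begin{equation}\label{eq:R-central}
 R(z)=\varsigma De^{-\Phi(z)}G(z)\bigl(1+O(\varepsilon)\bigr),\qquad
 G(z)=\omega_j^{-1/2}\omega_k^{-1/2}
 \exp\Bigl(\sigma\sum_{r=j}^{k-1}\frac{d_r}{\omega_r}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:R},
\(R(z)=\varsigma De^{-\Phi(z)}\Omega^{-1}\prod_{r=j}^{k-1}(1+\delta_r)^{-1}\).
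Since \(|\Omega|\ge1\) and \(\sum|\delta_r|\le Ck^2/E^2=C\varepsilon E\), we
obtain \eqref{eq:R-global}.

Now let \(|y|\le c_0k\). Lemma~\ref{lem:fg}, \eqref{eq:small} and
\eqref{eq:step-central} give
\[
 \Omega=2\lambda_k-z+O(k\varepsilon)=\omega_k(1+O(\varepsilon)),
 \qquad\delta_r^2=O(\varepsilon/k).
\]
For \(j\le r<k\), we thus have
\(b_r/f_r=(\lambda_r-z)(1-\delta_r)+O(\varepsilon)\). Insert this into the
recurrence for \(f_{r+1}\) and use \(\lambda_r-z=\omega_r-\lambda_r\). The
result is
\[
 \omega_r\delta_r=-(\lambda_{r+1}\delta_{r+1}-\lambda_r\delta_r)
 -\tfrac12(\omega_{r+1}-\omega_r)-\sigma d_{r+1}+O(\varepsilon).
\]
We divide by \(\omega_r\) and sum over \(j\le r<k\), noting that
\(\omega_r^{-1}=O(k^{-1})\) and \(\omega_{r+1}^{-1}-\omega_r^{-1}=O(k^{-2})\).
By summation by parts, the first term contributes
\(O(\max|\delta_r|)=O(\varepsilon)\). The second contributes
\(-\frac12(\log\omega_k-\log\omega_j)+O(1/k)\). In the third, shifting the index
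costs \(O(1/k)\). Since \(\sum|\delta_r|^2=O(\varepsilon)\), we conclude that
\[
 \sum_{r=j}^{k-1}\log(1+\delta_r)
 =-\tfrac12(\log\omega_k-\log\omega_j)
 -\sigma\sum_{r=j}^{k-1}\frac{d_r}{\omega_r}+O(\varepsilon).
\]
This proves \eqref{eq:R-central}.
\end{proof}

\subsection*{Evaluation of the integral}

\begin{proof}[Proof of \eqref{eq:asymptotic}]
Put \(\Psi(y)=\Phi(E+iy)-\Phi(E)-ity\), so that
\(e^{tz-\Phi(z)}=e^{-I}e^{-\Psi(y)}\). By \eqref{eq:monotone},
\eqref{eq:step-central} and \(k-j\asymp k\),
\begin{equation}\label{eq:Psi}
 \Re\Psi(y)\ge cE\min\{y^2/k^2,1\},\qquad y\in\R.
\end{equation}
By \eqref{eq:lambda-lower} and \(k-j\ge4\), we also have
\(e^{-\Re\Psi(y)}\le\min\{1,(Ck/|y|)^4\}\). Taking the geometric mean of these
two bounds gives
\[
 \int_{|y|>c_0k}e^{-\Re\Psi(y)}\dd y\le Cke^{-cE}.
\]
For small \(\varepsilon\), \eqref{eq:R-global} and \eqref{eq:small} now show
that the range \(|y|>c_0k\) contributes \(O(\varepsilon De^{-I}E^{-1/2})\) to
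\eqref{eq:inversion}.

On the central segment, \(|z|\le Ck\) and \(|\omega_r|\asymp k\). Hence
\(|G|\asymp k^{-1}\), and differentiation gives
\[
 G'=O(k^{-2}),\qquad G''=O(k^{-3}),\qquad
 \Phi'''=O(k^{-2}),\qquad\Phi''''=O(k^{-3}).
\]
Substitute \(u=\sqrt V\,y\), and recall that \(\Phi'(E)=t\) and
\(V\asymp E/k^2\). Taylor's theorem and \eqref{eq:small} give
\[
 \Psi(y)=\tfrac12u^2+a_3u^3+O(\varepsilon u^4),\qquad
 G(z)/G(E)=1+a_1u+O(\varepsilon u^2),
\]
where \(a_1,a_3=O(\sqrt\varepsilon)\) do not depend on \(u\). Also,
\(\Re\Psi\ge cu^2\) by \eqref{eq:Psi}. We apply the inequality
\[
 |e^{-a-b}-e^{-a}(1-b)|\le\tfrac12|b|^2\max\{|e^{-a}|,|e^{-a-b}|\}
\]
with \(a=u^2/2\) and \(b=\Psi-u^2/2=O(\sqrt\varepsilon|u|^3)\). Together with
\eqref{eq:R-central}, it yields
\[
 \frac{e^{tz}R(z)}{\varsigma De^{-I}G(E)}
 =e^{-u^2/2}(1+a_1u-a_3u^3)+O\bigl(\varepsilon(1+u^8)e^{-cu^2}\bigr).
\]
The variable \(u\) runs over a symmetric interval of length comparable to
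\(\sqrt E\). The odd terms integrate to zero, so the integral of the right side
is \(\sqrt{2\pi}+O(\varepsilon)\). Since \(G(E)/\sqrt V\asymp E^{-1/2}\), adding
the two ranges gives
\[
 B_M=\varsigma De^{-I}\frac{G(E)}{\sqrt{2\pi V}}\bigl(1+O(\varepsilon)\bigr).
\]
No constant depends on \(M\), \(\ell\), \(n\) or \(m\). Letting \(M\to\infty\)
proves \eqref{eq:asymptotic}.
\end{proof}

\section{Proof of the fixed-mode asymptotics}\label{app:fixed}

We evaluate the factors in \eqref{eq:asymptotic} for a fixed input mode. In this
appendix, constants may also depend on \(\ell\).

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
As \(n\to\infty\), we have \(t_*\to\infty\), so Lemma~\ref{lem:scales} gives
\(I\asymp E\asymp n\). By \eqref{eq:w},
\(w_\nu^2=((2\nu+3)/4)^2+O(1)\) and \(d_\nu=\frac14+O(\nu^{-2})\). The numbers
\((2\nu+3)/4\), \(\nu\in J\), are the midpoints of the unit intervals between
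\(u_-=(2\ell+1)/4\) and \(u_+=(2n+1)/4\). The midpoint rule turns
\eqref{eq:saddle} into \(t=\arsinh(u_+/E)+O(1/n)\). Thus \(E=E_0+O(1)\), where
\(E_0=u_+/\sinh t\). Likewise,
\[
 V\omega_p\omega_q=u_+\bigl(1+O(1/n)\bigr),\qquad
 \sum_{\nu\in J}\frac{d_\nu}{\omega_\nu}=\frac t4+O(1/n),
\]
and
\[
 \sum_{\nu\in J}\log(E+\omega_\nu)-tE=H(E)-u_-\log(2E_0)+O(1/n),
\]
where
\[
 H(E)=\int_0^{u_+}\log\bigl(E+\sqrt{E^2+u^2}\bigr)\dd u-tE.
\]
A primitive of the integrand is \(u\log(E+\sqrt{E^2+u^2})-u+E\arsinh(u/E)\). We
have \(H'(E_0)=0\) and \(H''=O(1/n)\) between \(E\) and \(E_0\). Since
\(\coth(t/2)=r_\beta^{-2}\), it follows that
\[
 H(E)=H(E_0)+O(1/n)=u_+\log\frac{u_+}{e\,r_\beta^2}+O(1/n).
\]
Next, \(c_\nu=\gamma_{\nu-1,\mu}/\gamma_{\nu\mu}\) gives
\[
 D\prod_{\nu\in J}w_\nu=\prod_{\nu\in J}2\nu c_{\nu+1}c_{\nu+2}
 =2^{n-\ell}\,\frac{\Gamma(n/2)}{\Gamma(\ell/2)}\,
 \frac{\gamma_{\ell\mu}}{\gamma_{n\mu}}.
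\]
By Stirling's formula, \(\gamma_{n\mu}=2^n/\sqrt\pi\) and
\(\Gamma(n/2)=\sqrt{2\pi}\,u_+^{u_+-3/4}e^{-u_+}\), each up to a factor
\(1+O(1/n)\). As \(e^{-I}=e^{tE}\prod_Jw_\nu/(E+\omega_\nu)\), formula
\eqref{eq:asymptotic} becomes
\[
 \Bc=\varsigma\,\frac{\sqrt\pi\,\gamma_{\ell\mu}}{2^\ell\,\Gamma(\ell/2)}\,
 \beta^{1/4}\Bigl(\frac n2\Bigr)^{-5/4}
 \Bigl(\frac n{\sinh t}\Bigr)^{\ell/2+1/4}r_\beta^{\,n+1/2}
 \bigl(1+O(1/n)\bigr).
\]
The identities \(\sinh t=|1-\beta^2|/(2\beta)\) and
\(\beta r_\beta^2/\sinh t=2\beta^2/(1+\beta)^2\) reduce this to the stated
formula.
\end{proof}

\end{document}
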